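# A DISTRIBUTION-FREE LIMIT LAW FOR *M*-ESTIMATORS DEFINED BY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

We show that the gradient of the risk at a convex $M$-estimator, standardized at the same point, obeys a chi-square law uniformly over losses and distributions. Nothing is assumed about second derivatives, curvature, uniqueness of the minimum or the complexity of the class of subgradients. We also approximate the law of the estimator in total variation, under an arbitrary convex penalty. For bounded subgradients both errors are of order $n^{-1/2}$, up to logarithms. Unless the subgradient has a density component, we use a continuity correction of the size of one observation, and in general it cannot be omitted.

*AMS subject classifications.* Primary 62F12; secondary 62E17, 52A41.

*Key words and phrases.* $M$-estimation, convex minimization, distribution-free approximation, weak identification, regression quantiles, Macbeath regions.

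## 1. Introduction

Let $\alpha_n$ minimize the average of $n$ independent and identically distributed (iid) convex functions on $\mathbf R^d$, whose expectation is $Q$. Haberman (1989) and Niemiro (1992) showed that asymptotic normality of $\alpha_n$ requires no smoothness of these functions; see also Hjort and Pollard (1993) and, for constraints, Brunel (2025). Their theorems do require a positive definite Hessian of $Q$. Without it, the rate of convergence and the limit law vary from one problem to another [Smirnov (1952), Knight (1998), Ferger (2025)].

For the sample quantile, however, there is a law that needs no such condition. If the distribution function $F$ is continuous, then $F(\alpha_n)$ has a beta distribution, whatever $F$ may be. In a general convex problem the role of $F$ is played by the gradient $\mathbf DQ$ [Koltchinskii (1997)]. We prove that the distribution-free law survives in every dimension. If $V(\alpha)$ is the covariance matrix of the subgradient at $\alpha$, then

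$$T_n=n\,\mathbf DQ(\alpha_n)^{\mathrm T}V(\alpha_n)^{-1}\mathbf DQ(\alpha_n)\tag{1.1}$$

is approximately $\chi^2(d)$, with an error bound that does not involve the shape of $Q$ near its minimum (Theorem 1). An equally uniform formula describes the whole law of $\alpha_n$ (Theorem 2).

In one fixed regular problem, the limit of (1.1) follows from the delta method; Robinson, Ronchetti and Young (2003) obtained a refined result for a related statistic. The uniform statement is of a different nature. The vector $\sqrt n\,\mathbf DQ(\alpha_n)$ is not uniformly close to any normal vector, and the chi-square law is false for monotone estimating equations that are not gradients (Section 5). Moreover, subdifferentials of convex functions need not satisfy a uniform law of large numbers when $d\ge2$ [Tian and Royset (2025)].

The closest earlier work is that of Areces, Duchi and Sommers (2026a, b), who asked how nearly an estimator can solve the population first-order condition. Their second paper obtains a residual of order $\sqrt{d/n}$ for a regularized and randomly tilted minimizer. That bound is explicit in $d$ and also covers variational inequalities. We keep $d$ fixed, assume a differentiable risk and a nondegenerate $V$, and determine the law of the residual.

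One half of our proof is a lower bound for the density of $\alpha_n$. It descends from the density formulas of Koenker and Bassett (1978), Field (1982) and Almudevar, Field and Robinson (2000). Portnoy (2012) combined such a formula with a local limit theorem and the Cauchy–Binet identity, for regression quantiles with smooth error densities. The change of variables for a tilted criterion appears in Chaudhuri, Monteleoni and Sarwate (2011). The other half is the main new ingredient: a volume identity for random convex functions (Theorem 3), which shows that the lower bound accounts for nearly all the probability.

## 2. Definitions and assumptions

Let $Z,Z_1,Z_2,\dots$ be iid elements of a measurable space, and let $f(\alpha,z)$ be real valued and measurable in $z$, with $\alpha\in\mathbf R^d$. We take $d\ge2$, since the univariate problem reduces to sums of independent variables. Put

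$$Q(\alpha)=\mathbf Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i).$$

Let $J:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ be any proper, lower semicontinuous convex function. It may represent a penalty or a constraint. Write $\Psi=Q+J$. Let $g(\alpha,z)$ be a jointly measurable subgradient of $f(\cdot,z)$, and let $V(\alpha)=\operatorname{var}g(\alpha,Z)$. We denote the closed unit ball by $B$, its volume by $\omega$ and the density of $N(0,\Sigma)$ by $\phi_\Sigma$.

Fix $2<r\le\infty$ and $0<\lambda<1$. We always assume that the following conditions hold for some open set $O\subset\mathbf R^d$.

(i) Each $f(\cdot,z)$ is convex, and $\mathbf E|f(\alpha,Z)|<\infty$ for all $\alpha$.

(ii) For $|y|\le2\lambda$, the function $\Psi(\alpha)-y^{\mathrm T}\alpha$ attains its minimum, and all its minimum points lie in $O$.

(iii) $Q$ is differentiable on $O$.

(iv) $|g(\alpha,z)|\le L(z)$ for $\alpha\in O$, where $\|L(Z)\|_r\le1$.

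(v) $V(\alpha)\ge\lambda I$ for $\alpha\in O$.

The constant 1 in (iv) only fixes the scale of $f$. For quantiles, (iii) is continuity of $F$, while (ii) and (v) keep the level away from 0 and 1. No modulus of continuity is imposed on $\mathbf DQ$ or $V$, and no growth rate on $Q$ near its minimum. The next condition is used only where it is mentioned.

(vi) There is an integer $k_0\le1/\lambda$ such that, for each $\alpha\in O$, the law of $\sum_{i\le k_0}g(\alpha,Z_i)$ dominates a measure of mass $\lambda$ with a density bounded by $1/\lambda$.

Let $\zeta$ be independent of the sample and have independent coordinates with density $(3/8\pi)\,(\sin(x/4)/(x/4))^4$. Then $\mathbf E|\zeta|<\infty$, and the characteristic function of $\zeta$ vanishes outside $[-1,1]^d$. For $\tau>0$, let $\alpha_n$ minimize

$$Q_n(\alpha)+J(\alpha)-\frac{\tau}{n}\,\zeta^{\mathrm T}\alpha.\tag{2.1}$$

The last term acts as one additional observation with a linear loss. For $\tau=0$, let $\alpha_n$ maximize $\zeta^{\mathrm T}\alpha$ among the minimum points of $Q_n+J$. This is the ordinary $M$-estimator, with ties broken at random. In either case there is almost surely at most one such point, because convex functions are differentiable almost everywhere. If there is none, put $\alpha_n=\infty$.

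For $y\in\lambda B$, let $a(y)$ minimize $\Psi(\alpha)-y^{\mathrm T}\alpha$. This point is unique for almost every $y$. Put $\Sigma(y)=V(a(y))$ and define a measure on $\mathbf R^d$ by

$$\Pi_n(E)=\int_{\lambda B}\mathbf 1\{a(y)\in E\}\,\phi_{\Sigma(y)/n}(y)\,dy.\tag{2.2}$$

Finally, let

$$\varepsilon_n=n^{1/r-1/2}(\log n)^{d/2}.$$

## 3. Main results

Throughout, $C$, $c$, $t_0$ and $\tau_0$ are positive constants that depend **only on $d$, $r$ and $\lambda$**. The value of $\tau_0$ is fixed in Lemma 5. Call $\tau\ge0$ *admissible* if $\tau\ge\tau_0$ or (vi) holds. Thus the ordinary estimator is covered under (vi), and $\tau=\log n$ is always admissible for large $n$.

**THEOREM 1.** *Let $J=0$ and let $\tau$ be admissible. Define $T_n$ by (1.1), with $T_n=\infty$ if $\alpha_n\notin O$. Then, for $n\ge2$,*

$$\sup_x\big|\mathbf P(T_n\le x)-\mathbf P(\chi^2(d)\le x)\big|\le C(1+\tau)\varepsilon_n.$$

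Since the bound is uniform, $f$ and the law of $Z$ may change with $n$. Different directions of the parameter may be identified at arbitrarily different rates, or not at all. Theorem 1 will be deduced from the next two results.

**THEOREM 2.** *For every $J$, every admissible $\tau$ and $n\ge2$,*

$$\sup_{E\ \mathrm{Borel}}\big|\mathbf P(\alpha_n\in E)-\Pi_n(E)\big|\le C(1+\tau)\varepsilon_n.$$

If $J=0$ and $Q$ is twice continuously differentiable, then $\Pi_n$ has the density $\phi_{V(\alpha)/n}(\mathbf DQ(\alpha))\det\mathbf D^2Q(\alpha)$ on $\{|\mathbf DQ|\le\lambda\}$. In general $\Pi_n$ may be singular. It then approximates, for instance, the probability that $\alpha_n$ lies on a given face of a constraint set. For $r=\infty$ the exponent $-1/2$ is the best possible, as the Edgeworth expansion of a sample mean shows. We do not claim that the logarithm or the dependence on $r$ is optimal.

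It is not evident that (2.2) has total mass close to 1. The matrix $\Sigma(y)$ can change by a fixed amount over an arbitrarily short distance, so it cannot be frozen at $y=0$. The explanation is that convexity restricts the manner in which it changes. Define

$$N(t)=\int_{\lambda B}\mathbf 1\{y^{\mathrm T}\Sigma(y)^{-1}y\le t^2\}\,\det\Sigma(y)^{-1/2}\,dy.$$

If $\Sigma$ were constant, this would equal $\omega t^d$ for small $t$.

**THEOREM 3.** *For $0<t<t_0$,*

$$\big|N(t)-\omega t^d\big|\le C\,t^{d+1-2/r}\log(1/t).$$

The quantity $T_n$ involves the unknown distribution, but it leads to an observable pivot. Let $Z_1',\dots,Z_m'$ be a second sample from the same law, independent of $\alpha_n$. Let $G_m$ and $V_m$ be the sample mean and sample covariance matrix of the vectors $g(\alpha_n,Z_j')$.

**THEOREM 4.** *Consider any sequence of problems with $J=0$ and common $d$, $r$, $\lambda$. If $\min(n,m)\to\infty$, $\tau$ is admissible and $\tau\varepsilon_n\to0$, then*

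$$\frac{nm}{n+m}\,G_m^{\mathrm T}V_m^{-1}G_m\to\chi^2(d)\qquad\text{in law}.$$

Thus a convex model fitted to one sample can be tested against another at an asymptotically correct level, with no identification condition. This extends the median test of Mathisen (1943).

## 4. Proofs

The values of $C$ and $c$ may change between occurrences. Since $\Pi_n(\mathbf R^d)\le C$, we may assume $n\ge C$.

Call a problem *smooth* if (i) holds together with the following three properties.

- The functions $f(\cdot,z)$ and $J$ are finite and twice continuously differentiable, and $J$ is strongly convex.
- On compact sets, the first two derivatives of $f$ are dominated by integrable functions of $z$.
- For $y\in\lambda B$, we have $|g(a(y),z)|\le L(z)$ and $\lambda I/2\le\Sigma(y)\le I$.

In a smooth problem, $\mathbf D\Psi$ is a diffeomorphism of $\mathbf R^d$. Its inverse is $a=\mathbf D\Psi^*$, where the conjugate function $\Psi^*$ is finite and strictly convex. None of our constants will depend on the degree of smoothness. The following routine lemma, proved in the Appendix, therefore allows us to pass to the general case.

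**LEMMA 1.** *Under (i)–(v) there are smooth problems $(f^\nu,J^\nu)$, $\nu=1,2,\dots$, and a compact set $O_1\subset O$ with the following properties.*

(a) *For almost every $y\in\lambda B$, $a^\nu(y)\to a(y)$ and $\Sigma^\nu(y)\to\Sigma(y)$.*

(b) *$a^\nu(\lambda B)\subset O_1$ and $\sup_{\alpha\in O_1}\mathbf E|g^\nu(\alpha,Z)-g(\alpha,Z)|^2\to0$.*

(c) *For fixed $n$ and $\tau>0$, almost surely every finite cluster point of $(\alpha_n^\nu)_\nu$ equals $\alpha_n$.*

The next three lemmas concern a smooth problem. For $\eta>0$ define

$$\Delta_y(h)=\Psi^*(y+h)+\Psi^*(y-h)-2\Psi^*(y),\qquad S(y,\eta)=\{h:\Delta_y(h)\le\eta\}.$$

We call $\eta$ the height of $S(y,\eta)$. The function $\Delta_y$ is convex, even and positive except at 0. Hence the sets $S(y,\eta)$ are symmetric convex bodies, which increase from $\{0\}$ to $\mathbf R^d$ as $\eta$ runs through $(0,\infty)$. They do so continuously, since $S(y,\eta')\subset(\eta'/\eta)S(y,\eta)$ for $\eta'\ge\eta$.

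These bodies are a functional form of the regions of Macbeath (1952), and Lemma 2 is the corresponding form of their overlap property [Ewald, Larman and Rogers (1970)].

**LEMMA 2.** *If $y'\in y+S(y,\eta)/16$, then $S(y,\eta)/4\subset S(y',\eta)\subset4S(y,\eta)$.*

PROOF. Let $S=S(y,\eta)$ and $\gamma(h)=\Psi^*(y+h)-\Psi^*(y)-a(y)^{\mathrm T}h$, so that $0\le\gamma\le\Delta_y$. If $u,h\in S/4$, then $u\pm h\in S/2$, and

$$\Delta_{y+u}(h)\le\gamma(u+h)+\gamma(u-h)\le\eta.$$

Thus $S/4\subset S(y+u,\eta)$ whenever $u\in S/4$. This gives the first inclusion. It also gives $y-y'\in S(y',\eta)/4$, so the roles of $y$ and $y'$ can be exchanged. □

Until the end of the proof of Theorem 3, fix $0<t<1$ and put

$$\ell=t^{-2/r},\qquad K(y,\eta)=(S(y,\eta)\cap B)+tB,\qquad A=3tB.$$

The key step is the next lemma. It says that, across the body $S(y,\eta)$, the covariance can change appreciably only through directions in which that body is long.

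**LEMMA 3.** *If $y,y'\in\lambda B$ and $y'-y\in S(y,\eta)$, then*

$$\Sigma(y')-\Sigma(y)=M+M^{\mathrm T}$$

*for a matrix $M$ satisfying $MB\subset10\,\ell K(y,\eta)$.*

PROOF. Write $S=S(y,\eta)$, $X=g(a(y),Z)$ and $X'=g(a(y'),Z)$. We first show that

$$\mathbf E|v^{\mathrm T}(X'-X)|\le5\qquad\text{for all $v$ in the polar body }S^\circ.\tag{4.1}$$

Let $\Gamma(b,y)=\Psi(b)+\Psi^*(y)-b^{\mathrm T}y\ge0$. The formula for the conjugate of a sum [Rockafellar (1970), Theorem 16.4] gives

$$\sup_h\big(w^{\mathrm T}h-\Delta_y(h)\big)=\min_{b-b'=w}\big(\Gamma(b,y)+\Gamma(b',y)\big).$$

Take $w=\eta v$, and let $\|\cdot\|_S$ be the norm with unit ball $S$. On $S$ we have $w^{\mathrm T}h\le\eta$. Outside $S$, convexity gives $\Delta_y(h)\ge\eta\|h\|_S\ge w^{\mathrm T}h$. Hence there are $b,b'$ with

$$b-b'=\eta v,\qquad\Gamma(b,y)+\Gamma(b',y)\le\eta.$$

The identity $\Gamma(b,y+h)+\Gamma(b,y-h)=2\Gamma(b,y)+\Delta_y(h)$ then shows that $\Gamma(b,y')+\Gamma(b',y')\le4\eta$.

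Now consider the random variable

$$R(b,y)=f(b,Z)-f(a(y),Z)-(b-a(y))^{\mathrm T}g(a(y),Z).$$

It is nonnegative, and $\mathbf ER(b,y)\le\Gamma(b,y)$ because $J$ is convex. In the combination

$$R(b,y)-R(b',y)-R(b,y')+R(b',y')=\eta\,v^{\mathrm T}(X'-X),$$

all values of $f$ cancel. Taking absolute values and expectations proves (4.1).

Put $Y=(X+X'-\mathbf EX-\mathbf EX')/2$ and $M=\mathbf E(X'-X)Y^{\mathrm T}$. Then $M+M^{\mathrm T}=\Sigma(y')-\Sigma(y)$ and $|Y|\le L+1$. Split the expectation as $M=M_1+M_2$, according as $L\le\ell$ or $L>\ell$. For $e\in B$ and $v\in S^\circ$, we have $|v^{\mathrm T}M_1e|\le10\ell$ by (4.1), and also $|M_1e|\le4\ell$. Therefore $M_1B\subset10\ell(S\cap B)$. If $r=\infty$, then $M_2=0$. Otherwise,

$$|M_2e|\le4\,\mathbf EL^2\mathbf 1\{L>\ell\}\le4\ell^{2-r}=4\ell^2t^2\le4\ell t.\qquad\square$$

We next construct partitions of unity by a Vitali argument; compare the coverings by sections in Caffarelli and Gutiérrez (1996). The heights are arbitrary, so the overlap is controlled only on average.

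**LEMMA 4.** *Let a height $\eta(y)$ be assigned to each $y\in A$. There are finitely many centers $y_i\in A$, Lipschitz functions $\pi_i\ge0$ and Borel functions $w_i\ge0$ such that, with $S_i=S(y_i,\eta(y_i))$, the following hold on $A$.*

(a) *$\sum_i\pi_i=1$, and $\pi_i$ vanishes outside $y_i+S_i/16$.*

(b) *Almost everywhere, $|v^{\mathrm T}\mathbf D\pi_i|\le w_i$ for all $v\in S_i$.*

(c) *$\sum_i\int_Aw_i\le Ct^d$.*

PROOF. Let $\kappa=2^{-11}$. Cover $A$ by finitely many of the sets $y+\kappa S(y,\eta(y))$, $y\in A$. Examine them in order of nonincreasing height, and keep each one that is disjoint from those already kept. Denote the sets kept, in this order, by $U_i=y_i+\kappa S_i$.

Suppose that $y+S(y,\eta)/16$ and $y'+S(y',\eta')/16$ have a common point $x$, and that $\eta\le\eta'$. Then Lemma 2 gives

$$S(y,\eta)\subset4S(x,\eta)\subset4S(x,\eta')\subset16S(y',\eta').\tag{4.2}$$

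Consequently, every discarded set lies in some $y_i+33\kappa S_i$, and the sets $y_i+S_i/32$ cover $A$. Define

$$\theta_i(y)=\min\big(1,(2-32\|y-y_i\|_{S_i})_+\big),\qquad\pi_i=\theta_i\prod_{j<i}(1-\theta_j).$$

The support of $\theta_i$ is $E_i=y_i+S_i/16$, and $\sum_i\pi_i=1-\prod_i(1-\theta_i)$. This proves (a).

Let $v\in S_i$ and $j\le i$. By (4.2), $|v^{\mathrm T}\mathbf D\theta_j|\le512\cdot\mathbf 1_{E_j}$ almost everywhere on $E_i$. Regarding $\pi_i$ as a polynomial in the $\theta_j$, we obtain (b) with

$$w_i=512\sum_j\mathbf 1_{E_j}\,|\partial\pi_i/\partial\theta_j|.$$

For each $j$, a telescoping sum gives $\sum_i|\partial\pi_i/\partial\theta_j|\le2$. Hence $\sum_iw_i\le C\sum_j\mathbf 1_{E_j}$. Since $A$ is convex, the homothety with center $y_j$ and ratio $16\kappa$ maps $E_j\cap A$ into $U_j\cap A$. The sets $U_j$ are disjoint, so $\sum_j\operatorname{vol}(E_j\cap A)\le C\operatorname{vol}A$, which proves (c). □

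PROOF OF THEOREM 3. Consider a smooth problem first. We shall pass from $\Sigma(y)$ to the constant $\Sigma(0)$ in $O(\log(1/t))$ steps, each with relative error $O(\epsilon)$, where $\epsilon=\ell t=t^{1-2/r}$. Choose $t_0$ so that $3t_0\le\min(\lambda,1/16)$ and $\epsilon\log(1/t)$ is sufficiently small for $t<t_0$. Write

$$\psi(\Sigma,s;y)=(\det\Sigma)^{-1/2}\,\mathbf 1\{y^{\mathrm T}\Sigma^{-1}y\le s^2\}.$$

*Step 1: three elementary facts.* All covariance matrices below lie between $\lambda I/4$ and $2I$. For $s\le2t$, the support of $\psi(\Sigma,s;\cdot)$ is then contained in $A$. The first fact is that

$$|\Sigma-\Sigma'|\le C\epsilon\quad\text{implies}\quad\psi(\Sigma,s;y)\le e^{C\epsilon}\psi(\Sigma',e^{C\epsilon}s;y).\tag{4.3}$$

Second, let $\Sigma_u=\Sigma_0+u(M+M^{\mathrm T})$ for $0\le u\le1$. Then, for every Lipschitz function $\pi$,

$$\begin{aligned}&\int\pi(y)\big[\psi(\Sigma_1,s;y)-\psi(\Sigma_0,s;y)\big]\,dy\\&\qquad=\int_0^1\!\!\int(M\Sigma_u^{-1}y)^{\mathrm T}\mathbf D\pi(y)\,\psi(\Sigma_u,s;y)\,dy\,du.\end{aligned}\tag{4.4}$$

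Indeed, let $P_u$ solve $dP_u/du=M\Sigma_u^{-1}P_u$ with $P_0=\Sigma_0^{1/2}$. The matrices $P_uP_u^{\mathrm T}$ and $\Sigma_u$ solve the same linear differential equation, so they are equal. Thus $\int\pi\,\psi(\Sigma_u,s;\cdot)=\int_{sB}\pi(P_ux)\,dx$. Differentiation proves (4.4) for smooth $\pi$, and mollification extends it to Lipschitz $\pi$.

Third, for symmetric convex bodies $K^-\subset K^+$,

$$\operatorname{vol}K^+\le C\operatorname{vol}K^-\quad\text{implies}\quad K^+\subset CK^-.\tag{4.5}$$

By John's theorem we may assume $B\subset K^-\subset\sqrt d\,B$. The claim follows because the convex hull of $B$ and a point $x$ has volume at least $c|x|$.

*Step 2: the levels.* As $\eta$ grows, $\operatorname{vol}K(y,\eta)$ increases continuously from $\omega t^d$ to $\omega(1+t)^d$. Choose numbers

$$2\omega t^d=v_0<v_1<\dots<v_m=\omega(1+t)^d,\qquad v_{k+1}\le2v_k,\qquad m\le C\log(1/t).$$

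For $k<m$, apply Lemma 4 with heights satisfying $\operatorname{vol}K(y,\eta(y))=v_k$, and call the result the partition of level $k$. At level $m$, take the single center 0, a height with $S(0,\eta)\supset B$, and the functions $\pi=1$, $w=0$. Properties (a)–(c) hold at this level too. Using the partition of level $k$, define

$$N_k(s)=\sum_i\int_A\pi_i(y)\,\psi(\Sigma(y_i),s;y)\,dy.$$

Then $N_m(s)=\omega s^d$ for $s\le3t$. Put $N_{-1}=N$. We claim that

$$N_k(s)\le e^{C\epsilon}N_{k'}(e^{C\epsilon}s)+C\epsilon t^d\qquad\text{if }|k-k'|=1,\ s\le2t.\tag{4.6}$$

At level 0, (4.5) gives $K(y_i,\eta(y_i))\subset CtB$. By Lemma 3, $|\Sigma(y)-\Sigma(y_i)|\le C\epsilon$ whenever $y\in A$ and $\pi_i(y)>0$. So (4.3) proves (4.6) for the levels $-1$ and 0, in either order.

*Step 3: two adjacent partitions.* Let $k,k'\ge0$, and mark the objects of level $k'$ with primes. Fix $i,j$ such that $\pi_i(x)\pi_j'(x)>0$ for some $x\in A$. Let $\eta^-\le\eta^+$ be the heights at the two centers, arranged in increasing order. Put $S^\pm=S(x,\eta^\pm)$ and $K^\pm=K(x,\eta^\pm)$. Lemma 2 gives

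$$y_i,\,y_j'\in x+S^+,\qquad S^-\subset4S_i\cap4S_j',\qquad\operatorname{vol}K^+\le2\cdot16^d\operatorname{vol}K^-.$$

Apply Lemma 3 to the pairs $(x,y_i)$ and $(x,y_j')$, and then use (4.5). We obtain

$$\Sigma(y_j')-\Sigma(y_i)=M+M^{\mathrm T},\qquad MB\subset C\ell K^+\subset C\ell(S^-+tB).$$

Splitting each column, we can write $M=M_1+M_2$ with $M_1B\subset C\ell S^-$ and $|M_2|\le C\epsilon$. The matrix $\widetilde\Sigma=\Sigma(y_i)+M_1+M_1^{\mathrm T}$ is within $C\epsilon$ of $\Sigma(y_j')$, so it lies between $\lambda I/4$ and $2I$.

Use (4.4) on the segment from $\Sigma(y_i)$ to $\widetilde\Sigma$, with $\pi=\pi_i\pi_j'$. The matrix $M_1$ need not be small. Nevertheless, for $y\in A$ the vector $M_1\Sigma_u^{-1}y$ belongs to $C\epsilon S^-$. By Lemma 4(b), the right-hand side of (4.4) is at most $C\epsilon\int_A(w_i\pi_j'+\pi_iw_j')$ in absolute value. Passing from $\widetilde\Sigma$ to $\Sigma(y_j')$ by (4.3), we get

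$$\begin{aligned}\int_A\pi_i\pi_j'\,\psi(\Sigma(y_i),s;\cdot)&\le e^{C\epsilon}\int_A\pi_i\pi_j'\,\psi(\Sigma(y_j'),e^{C\epsilon}s;\cdot)\\&\quad+C\epsilon\int_A(w_i\pi_j'+\pi_iw_j').\end{aligned}$$

Summation over $i$ and $j$, with Lemma 4(a) and (c), proves (4.6).

*Step 4: conclusion.* Iterate (4.6) from level $-1$ to level $m$, starting at $s=t$. Then iterate it in the opposite direction, starting at $s=e^{-C(m+1)\epsilon}t$. All radii stay below $2t$ by the choice of $t_0$. The two inequalities give $|N(t)-\omega t^d|\le C(m+1)\epsilon t^d$, as required.

For a general problem, Lemma 1(a) and Fatou's lemma give

$$N(t')\le\liminf_\nu N^\nu(t)\le\limsup_\nu N^\nu(t)\le N(t)\qquad\text{for }t'<t.$$

The bounds are continuous in $t$, so they pass to the limit. □

We turn to the probabilistic half of the argument. For $\tau>0$, let $\rho$ be the density of $\tau\zeta$. Put $\bar g(\alpha,z)=g(\alpha,z)-\mathbf Eg(\alpha,Z)$ and

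$$p_n(\alpha,w)=\mathbf E\,\rho\Big(w+\sum_{i=1}^{n-d}\bar g(\alpha,Z_i)\Big).$$

The following local limit bound is of a classical type. We include its proof to show that it is uniform.

**LEMMA 5.** *There is $\tau_0$ such that, for every admissible $\tau>0$, all $\alpha\in O$ and all $w$,*

$$p_n(\alpha,w)\ge\phi_{nV(\alpha)}(w)-C(1+\tau)\,n^{1/r-1/2}\,n^{-d/2}.$$

PROOF. Let $V=V(\alpha)$ and $q=\min(r,3)$, and let $\varphi$ be the characteristic function of $-\bar g(\alpha,Z)$. The Fourier transform of $p_n(\alpha,\cdot)$ is $\hat\rho\,\varphi^{n-d}$. By (iv),

$$|\varphi(\xi)-1+\xi^{\mathrm T}V\xi/2|\le C|\xi|^q.$$

By (v), there is thus $\xi_0=\xi_0(d,r,\lambda)$ with $|\varphi(\xi)|\le e^{-\lambda|\xi|^2/4}$ for $|\xi|\le\xi_0$. In this range,

$$\big|\hat\rho(\xi)\varphi(\xi)^{n-d}-e^{-n\xi^{\mathrm T}V\xi/2}\big|\le C\big(\tau|\xi|+|\xi|^2+n|\xi|^q\big)e^{-cn|\xi|^2}.$$

The integral of the right-hand side is at most $Cn^{-d/2}(\tau n^{-1/2}+n^{1-q/2})$, and $n^{1-q/2}\le n^{1/r-1/2}$. The Gaussian term has an exponentially small integral over $|\xi|>\xi_0$. If $\tau\ge\tau_0:=\sqrt d/\xi_0$, then $\hat\rho$ vanishes there, and Fourier inversion completes the proof.

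Now assume (vi). Write the law of the sum of $k_0$ copies of $-\bar g(\alpha,Z)$ as $\mu_1+\mu_2$, where $\mu_1$ has mass $\lambda$ and density at most $1/\lambda$. By Chebyshev's inequality, $\mu_1((2/\lambda)B)\ge\lambda/2$. If $c$ is small enough, then for every $|\xi|\ge\xi_0$ and real $b$, the subset of this ball where $1-\cos(\xi^{\mathrm T}x-b)\le c$ has volume at most $\lambda^2/4$. Taking $b=\arg\hat\mu_1(\xi)$, we get $|\hat\mu_1(\xi)|\le\lambda-c\lambda/4$.

Let $j=\lfloor(n-d)/k_0\rfloor$. In the expansion of $(\mu_1+\mu_2)^{*j}$, delete the terms with fewer than two factors $\mu_1$. This can only decrease $p_n$, and it changes the Fourier transform by at most $Ce^{-cn}$. For $|\xi|\ge\xi_0$, the remaining transform is bounded by $j^2|\hat\mu_1(\xi)|^2(1-c)^{j-2}$. By Plancherel's theorem, its integral is exponentially small. Fourier inversion again gives the result. □

**LEMMA 6.** *Consider a smooth problem with $\tau>0$, and let $\gamma\ge0$. Suppose that $p_n(a(y),w)\ge\phi_{n\Sigma(y)}(w)-\gamma n^{-d/2}$ for all $y\in\lambda B$ and all $w$. Then, for every Borel function $0\le u\le1$,*

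$$\mathbf Eu(\alpha_n)\ge\int u\,d\Pi_n-C\gamma(\log n)^{d/2}-C\varepsilon_n.$$

PROOF. Let $F=n(Q_n+J)$. The map $\mathbf DF$ is a diffeomorphism and $\mathbf DF(\alpha_n)=\tau\zeta$. Hence $\alpha_n$ has the density

$$q_n(\alpha)=\mathbf E\big[\rho(\mathbf DF(\alpha))\det\mathbf D^2F(\alpha)\big].$$

In this proof set $\ell=n^{1/r}$ and $\delta=(2\log n/n)^{1/2}\le\lambda$. Define

$$\widetilde\Psi=\mathbf E\big[f(\cdot,Z)\mathbf 1\{L(Z)\le\ell\}\big]+J.$$

Fix $\alpha=a(y)$ with $|y|\le\delta$, and put

$$M_i=\big(\mathbf D^2f(\alpha,Z_i)+\mathbf D^2J(\alpha)\big)\mathbf 1\{L(Z_i)\le\ell\}.$$

Since $\mathbf P(L>\ell)\le1/n$, we have $\mathbf EM_1\ge(1-1/n)\,\mathbf D^2\widetilde\Psi(\alpha)$.

Let $\mathcal D$ be the mixed discriminant, that is, the symmetric multilinear form with $\mathcal D(M,\dots,M)=\det M$. It is nonnegative on positive semidefinite matrices, because $\mathcal D(v_1v_1^{\mathrm T},\dots,v_dv_d^{\mathrm T})=\det(v_1,\dots,v_d)^2/d!$. Therefore

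$$\det\mathbf D^2F(\alpha)\ge\det\sum_iM_i\ge\sum_{i_1,\dots,i_d\ \mathrm{distinct}}\mathcal D(M_{i_1},\dots,M_{i_d}).$$

By independence, each term has expectation $\det\mathbf EM_1$.

Next, $\mathbf DF(\alpha)=ny+\sum_i\bar g(\alpha,Z_i)$. If $\mathcal D(M_1,\dots,M_d)\ne0$, then the first $d$ summands have norm at most $2\ell$. The function $\phi_{n\Sigma(y)}$ has Lipschitz constant $Cn^{-(d+1)/2}$. On this event the hypothesis therefore gives

$$\mathbf E\big[\rho(\mathbf DF(\alpha))\mid Z_1,\dots,Z_d\big]\ge n^{-d}\,b(y),$$

where

$$b(y)=\big(\phi_{\Sigma(y)/n}(y)-(\gamma+C\ell n^{-1/2})\,n^{d/2}\big)_+.$$

Summing over the $n(n-1)\cdots(n-d+1)$ choices of indices, we obtain

$$q_n(\alpha)\ge(1-C/n)\,b(y)\det\mathbf D^2\widetilde\Psi(\alpha).\tag{4.7}$$

It remains to replace $\widetilde\Psi$ by $\Psi$. Their difference $\Psi-\widetilde\Psi$ is convex, so $\det\mathbf D^2\widetilde\Psi\le\det\mathbf D^2\Psi$. On $a(\delta B)$,

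$$|\mathbf D\Psi-\mathbf D\widetilde\Psi|\le\mathbf EL\mathbf 1\{L>\ell\}\le\ell/n.$$

If $|w|\le\delta-\ell/n$, the map $y\mapsto w+y-\mathbf D\widetilde\Psi(a(y))$ sends $\delta B$ into itself. By Brouwer's theorem it has a fixed point. Thus the image of $a(\delta B)$ under $\mathbf D\widetilde\Psi$ contains $(\delta-\ell/n)B$, and

$$\int_{a(\delta B)}\big(\det\mathbf D^2\Psi-\det\mathbf D^2\widetilde\Psi\big)\le C\delta^{d-1}\ell/n.$$

Since $b\le Cn^{d/2}$, the replacement costs at most $C\varepsilon_n$ when (4.7) is integrated against $u$. The substitution $y=\mathbf D\Psi(\alpha)$ now gives

$$\mathbf Eu(\alpha_n)\ge\int_{\delta B}u(a(y))\,\phi_{\Sigma(y)/n}(y)\,dy-C\gamma(\log n)^{d/2}-C\varepsilon_n.$$

Finally, $\phi_{\Sigma(y)/n}(y)\le Cn^{d/2}e^{-n|y|^2/2}$, so the region $|y|>\delta$ contributes at most $Cn^{-1/2}$ to $\Pi_n$. □

PROOF OF THEOREM 2. We first show that, uniformly in $0\le x\le\infty$,

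$$\bigg|\int_{\lambda B}\mathbf 1\{ny^{\mathrm T}\Sigma(y)^{-1}y\le x\}\,\phi_{\Sigma(y)/n}(y)\,dy-\mathbf P(\chi^2(d)\le x)\bigg|\le C\varepsilon_n.\tag{4.8}$$

The difference equals

$$\Big(\frac n{2\pi}\Big)^{d/2}\int_0^{\sqrt{x/n}}e^{-nt^2/2}\,d\big(N(t)-\omega t^d\big).$$

Since $N$ is bounded by $C$, Theorem 3 gives $|N(t)-\omega t^d|\le Ct^{d+1-2/r}\log(2+1/t)$ for all $t>0$. Integration by parts and the substitution $t=s/\sqrt n$ bound the difference by $Cn^{1/r-1/2}\log n$. This proves (4.8). In particular,

$$|\Pi_n(\mathbf R^d)-1|\le C\varepsilon_n.\tag{4.9}$$

Let $\tau>0$, and let $u$ be continuous with compact support, $0\le u\le1$ and $u(\infty)=0$. Keep $n$ fixed and take the problems of Lemma 1. The density $\rho$ is Lipschitz, so Lemma 1(b) shows that $p_n^\nu\to p_n$ and $\phi_{nV^\nu}\to\phi_{nV}$ uniformly on $O_1\times\mathbf R^d$. By Lemma 5, the hypothesis of Lemma 6 holds for large $\nu$ with $\gamma=C(1+\tau)n^{1/r-1/2}$.

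Lemma 1(a) gives $\int u\,d\Pi_n^\nu\to\int u\,d\Pi_n$, and Lemma 1(c) gives $\limsup_\nu u(\alpha_n^\nu)\le u(\alpha_n)$ almost surely. By Fatou's lemma,

$$\mathbf Eu(\alpha_n)\ge\int u\,d\Pi_n-C(1+\tau)\varepsilon_n.\tag{4.10}$$

Under (vi), let $\tau\downarrow0$ along a sequence. A minimum point $\alpha$ of (2.1) satisfies $\zeta^{\mathrm T}\alpha\ge\zeta^{\mathrm T}\beta$ for every minimum point $\beta$ of $Q_n+J$. Hence every finite cluster point of these estimators is the estimator with $\tau=0$. Another use of Fatou's lemma extends (4.10) to that case.

By regularity of finite Borel measures, (4.10) holds for indicators of Borel sets. Apply it to a set and to its complement, and use (4.9). □

PROOF OF THEOREM 1. If $J=0$, then $\mathbf DQ(a(y))=y$. Let $E$ be the set of $\alpha\in O$ with $n\mathbf DQ(\alpha)^{\mathrm T}V(\alpha)^{-1}\mathbf DQ(\alpha)\le x$. Then $\Pi_n(E)$ is the integral in (4.8), and Theorem 2 completes the proof. □

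PROOF OF THEOREM 4. With probability tending to 1, $\alpha_n\in O$. On this event put

$$U=\sqrt n\,V(\alpha_n)^{-1/2}\mathbf DQ(\alpha_n),\qquad W=\sqrt m\,V(\alpha_n)^{-1/2}\big(G_m-\mathbf DQ(\alpha_n)\big).$$

Conditionally on $\alpha_n$, we have $W\to N(0,I)$ in law and $V_m-V(\alpha_n)\to0$ in probability. Both statements are uniform in $\alpha_n\in O$, by (iv) and (v). By Theorem 1, $|U|^2\to\chi^2(d)$ in law.

Pass to a subsequence along which $m/(n+m)\to\kappa$ and $(U,W)\to(U_0,W_0)$ in law. The vectors $U_0$ and $W_0$ are independent, and the statistic converges to $|\sqrt\kappa\,U_0+\sqrt{1-\kappa}\,W_0|^2$. By rotation invariance of $W_0$, the law of this variable depends on $U_0$ only through $|U_0|$. We may therefore take $U_0$ to be standard normal, and the limit is $\chi^2(d)$. □

## 5. Examples

The first example is an application. The other two explain the form of the theorems. In all three, $J=0$.

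**EXAMPLE 1.** Regression quantiles without a model. Let $Z=(X,Y)$ with $|X|\le1$ and $\mathbf EXX^{\mathrm T}\ge\kappa I$. Assume only that the conditional law of $Y$ given $X$ has no atoms. For $0<p<1$, put $c_p(u)=u(p-\mathbf 1\{u\le0\})$ and

$$f(\alpha,Z)=c_p(Y-X^{\mathrm T}\alpha)-c_p(Y),\qquad g(\alpha,Z)=X\big(\mathbf 1\{Y\le X^{\mathrm T}\alpha\}-p\big).$$

Let $q=\min(p,1-p)$ and $O=\{|\mathbf DQ|<q\kappa/2\}$. Since $\mathbf Egg^{\mathrm T}\ge q^2\kappa I$, we have $V\ge q^2\kappa I/2$ on $O$. For every unit vector $e$,

$$\lim_{s\to\infty}Q(se)/s\ge q\,\mathbf E|X^{\mathrm T}e|\ge q\kappa.$$

Thus (i)–(v) hold with $r=\infty$ and $\lambda=q^2\kappa/4$. If $X$ has a bounded density, then (vi) holds as well, after decreasing $\lambda$. Designs with an intercept and discrete designs are covered by taking $\tau\ge\tau_0$.

Let $D=\mathbf 1\{Y\le X^{\mathrm T}\alpha_n\}-p$ be the coverage error for a new observation. Then

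$$T_n=n\max_{v\ne0}\frac{\big(\mathbf E[v^{\mathrm T}X\,D\mid\alpha_n]\big)^2}{\operatorname{var}(v^{\mathrm T}X\,D\mid\alpha_n)}.$$

These weighted coverage errors are the quantities controlled in conditional conformal prediction [Gibbs, Cherian and Candès (2025)]. Theorem 1 gives the law of their standardized maximum, with error $O(n^{-1/2}(\log n)^{d/2})$ uniformly over all atomless conditional laws of $Y$. It is a regression counterpart of the tolerance limits of Wilks (1941).

**EXAMPLE 2.** Two coordinates on very different scales. Write $\alpha=(\beta,\gamma)\in\mathbf R^2$ and $\sigma(x)=\sqrt{1+x^2}$. Let $Z$ take finitely many values, and set

$$3f(\alpha,z)=\sigma(\beta)+\delta\,\sigma\big(\gamma/\delta-\theta(\beta,z)\big)+b_1(z)\beta+b_2(z)\gamma.\tag{5.1}$$

Here each $\theta(\cdot,z)$ is smooth with compact support. We assume $|b_1|\le1/2$, $\mathbf Eb_1=0$ and $\operatorname{var}b_1\ge1/25$. The variable $2b_2$ is a fair sign, independent of $(b_1,\theta)$.

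The second term of (5.1) equals

$$\max_{|s|\le1}\big(s\gamma-s\delta\theta(\beta,z)+\delta\sqrt{1-s^2}\big).$$

For small $\delta>0$, all the functions $\sigma-s\delta\theta(\cdot,z)$ with $|s|\le1$ are convex, and hence so is $f(\cdot,z)$. Take $\delta$ so small that also $\delta\sup|\partial\theta/\partial\beta|\le1/(30n)$. Then $|g|\le1$ and

$$9\operatorname{var}(e^{\mathrm T}g)\ge e_2^2/4+(|e_1|/6-|e_2|)_+^2.$$

Moreover, $3Q(\alpha)-|\beta|-|\gamma|$ is bounded. So (i)–(v) hold with $O=\mathbf R^2$, $r=\infty$ and an absolute constant $\lambda$.

**PROPOSITION 1(a).** *For a sequence of problems (5.1), with $\tau=\tau_0$, the vector $\sqrt n\,\mathbf DQ(\alpha_n)$ has a nonnormal limit law. Along this sequence, the chi-square limit fails if $V(\alpha_n)$ in (1.1) is replaced by the value of $V$ at the minimum point of $Q$.*

PROOF. Let $Z=(s_1,s_2,s_3)$ consist of independent fair signs. Put $b_j=s_j/2$ and $\theta=s_3\theta_n(\beta)$, where $\theta_n=0$ on $[-1,0]$ and $\theta_n=1$ on $[1/n,1]$. The minimum point of $Q$ is 0, and $36V(0)=I$.

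Fix $u$ with $u_1\ne0$. At the point $a(u/\sqrt n)$ we have $\sqrt n\,\beta\to3u_1$ and $\gamma/\delta\to0$. Since $\sigma'(1)^2=1/2$, the matrix $36\Sigma(u/\sqrt n)$ tends to $\operatorname{diag}(1,1)$ if $u_1<0$, and to $\operatorname{diag}(1,3)$ if $u_1>0$. By Theorem 2,

$$6\sqrt n\,\mathbf DQ(\alpha_n)\to\big(W_1,\ W_2\sqrt{1+2\cdot\mathbf 1\{W_1>0\}}\big)$$

in law, where $W_1,W_2$ are independent standard normal variables. The limit is not normal, and its squared norm has mean 3. □

**PROPOSITION 1(b).** *For another sequence of problems (5.1), $Q_n$ has a unique minimum point $\alpha_n$, and $\mathbf P(|\mathbf DQ(\alpha_n)|>1/5)\to1$. Thus, without (vi), the correction in (2.1) cannot be omitted.*

PROOF. The idea of a point at which the whole sample is unrepresentative is taken from Tian and Royset (2025) and Areces, Duchi and Sommers (2026a). Here we make that point the only minimizer.

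Let $Z=(I,b_2)$, where $I$ is uniform on $\{1,\dots,10n\}$. Choose the centered values $b_1(j)$ generically, so that the sample mean $\bar b_1$ determines the multiset $\mathcal M=\{I_1,\dots,I_n\}$. The solutions $\beta_{\mathcal M}$ of $\sigma'(\beta)=-\bar b_1$ are then distinct. Near $\beta_{\mathcal M}$, let $\theta(\cdot,j)$ equal 0 if $j\in\mathcal M$, and 1 otherwise.

The point with $\beta=\beta_{\mathcal M}$ and $\sigma'(\gamma/\delta)=-\bar b_2$ is a strict local minimum of the convex function $Q_n$, so it is $\alpha_n$. At this point $\gamma/\delta\to0$ in probability, while $\theta=1$ for at least nine tenths of the population. Hence

$$3\,\frac{\partial Q}{\partial\gamma}(\alpha_n)\le-\frac{9}{10\sqrt2}+o_P(1).\qquad\square$$

**EXAMPLE 3.** Monotonicity is not enough. Let $R$ be the rotation of the plane through a right angle, and let $P$ be the projection onto the unit disc. For $Z=(z_0,z_1,z_2)$ standard normal, put

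$$g(\alpha,Z)=n^{-1/2}\alpha+(\alpha-P\alpha)+z_0R\alpha+(z_1,z_2)^{\mathrm T}.$$

This vector field is strongly monotone, but it is not a gradient. After multiplication by a constant, it satisfies the analogs of (ii)–(vi) with $O=\{|\alpha|<2\}$, $r=3$ and a fixed $\lambda$.

Let $\alpha_n$ solve $\sum_ig(\alpha,Z_i)=0$, and define $T_n$ with $\mathbf Eg$ in place of $\mathbf DQ$. Since $V(\alpha)\alpha=\alpha$, we have $T_n\ge|\alpha_n|^2$, with equality in the unit disc. There the estimating equation reads $(I+W_0R)\alpha=-W$, where $(W_0,W)$ is standard normal in $\mathbf R^3$. Consequently, for every $n$ and $0<x<1$,

$$\mathbf P(T_n\le x)=\mathbf P\big(|W|^2\le x(1+W_0^2)\big)>\mathbf P(\chi^2(2)\le x).$$

This distortion is of the kind produced by weak instruments [Staiger and Stock (1997)]. Theorem 1 shows that it cannot occur in convex minimization. The proof distinguishes the two cases in Lemma 3, where the values of $f$ cancel.

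## APPENDIX

PROOF OF LEMMA 1. Let $\kappa$ be an infinitely differentiable probability density supported in $B$. Put $J_\nu(\alpha)=\inf_\beta(J(\beta)+\nu|\alpha-\beta|)$. For large $\nu$ this function is finite, convex and $\nu$-Lipschitz, and $J_\nu\uparrow J$. Define

$$f^\nu(\alpha,z)=\int f(\alpha+u/\nu,z)\,\kappa(u)\,du,\qquad J^\nu(\alpha)=\int J_\nu(\alpha+u/\nu^2)\,\kappa(u)\,du+\frac{|\alpha|^2}{\nu}.$$

On a cube, the absolute value of a convex function is bounded by a multiple of its largest absolute value at the vertices and the center. By (i), the derivatives of $f^\nu$ are therefore locally dominated by integrable functions.

We have $Q^\nu\to Q$ and $Q_n^\nu\to Q_n$ locally uniformly. Also, $J^\nu\to J$ pointwise, and $\liminf J^\nu(\beta_\nu)\ge J(\beta)$ whenever $\beta_\nu\to\beta$. It follows that cluster points of minimizers of the approximating criteria minimize the limiting criteria, also when convergent linear terms are added. This proves (c).

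By (ii), $\Psi^*$ is finite on $2\lambda B$, and hence bounded on $(3\lambda/2)B$. Thus $\Psi(\alpha)\ge3\lambda|\alpha|/2-b$ for some $b$. The set $O_0$ of all minimum points of the functions $\Psi(\alpha)-y^{\mathrm T}\alpha$, $y\in\lambda B$, is therefore a compact subset of $O$.

We claim that $a^\nu(y_\nu)$ is bounded whenever $y_\nu\to y$ in $\lambda B$. Otherwise, fix $\beta_0$ with $J(\beta_0)<\infty$, and consider the points at a given distance $s$ from $\beta_0$ on the segments leading to $a^\nu(y_\nu)$. By convexity, a cluster point $\beta$ of these points satisfies

$$\Psi(\beta)-y^{\mathrm T}\beta\le\Psi(\beta_0)-y^{\mathrm T}\beta_0,$$

which is impossible for large $s$. Consequently, $a^\nu(\lambda B)$ eventually lies in a fixed compact neighborhood $O_1\subset O$ of $O_0$, and $a^\nu(y)\to a(y)$ wherever $a(y)$ is unique.

Fix $\alpha\in O$. For each coordinate, the right derivative of $f(\cdot,Z)$ at $\alpha$ minus the left derivative is nonnegative, and it has mean 0 by (iii). So $f(\cdot,Z)$ is almost surely differentiable at $\alpha$, and $\mathbf DQ(\alpha)=\mathbf Eg(\alpha,Z)$. Subgradients taken at points tending to a point of differentiability converge to the gradient [Rockafellar (1970), Theorem 24.5]. Since

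$$g^\nu(\alpha,z)=\int g(\alpha+u/\nu,z)\,\kappa(u)\,du,$$

both $g^\nu(\beta_\nu,Z)$ and $g(\beta_\nu,Z)$ tend to $g(\alpha,Z)$ almost surely when $\beta_\nu\to\alpha$. For large $\nu$, we have $|g^\nu|\le L$ on $O_1$. Dominated convergence shows that $V$ is continuous on $O$ and, together with compactness of $O_1$, proves (b).

It follows that $V^\nu\to V$ uniformly on $O_1$, which completes (a). It also gives $\Sigma^\nu\ge\lambda I/2$ on $\lambda B$ for large $\nu$. After finitely many terms are discarded, all the problems are smooth. □

## REFERENCES

ALMUDEVAR, A., FIELD, C. and ROBINSON, J. (2000). The density of multivariate $M$-estimates. *Ann. Statist.* **28** 275–297.

ARECES, F., DUCHI, J. and SOMMERS, M. (2026a). Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.

ARECES, F., DUCHI, J. and SOMMERS, M. (2026b). Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798.

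BRUNEL, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

CAFFARELLI, L. A. and GUTIÉRREZ, C. E. (1996). Real analysis related to the Monge–Ampère equation. *Trans. Amer. Math. Soc.* **348** 1075–1092.

CHAUDHURI, K., MONTELEONI, C. and SARWATE, A. D. (2011). Differentially private empirical risk minimization. *J. Mach. Learn. Res.* **12** 1069–1109.

EWALD, G., LARMAN, D. G. and ROGERS, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

FERGER, D. (2025). Minimizers of convex $U$-processes and their domains of attraction. *Theory Stoch. Process.* **29** (2) 1–29.

FIELD, C. (1982). Small sample asymptotic expansions for multivariate $M$-estimates. *Ann. Statist.* **10** 672–689.

GIBBS, I., CHERIAN, J. J. and CANDÈS, E. J. (2025). Conformal prediction with conditional guarantees. *J. Roy. Statist. Soc. Ser. B* **87**.

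HABERMAN, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17** 1631–1661.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

KNIGHT, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

KOLTCHINSKII, V. I. (1997). $M$-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

MACBEATH, A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* **56** 269–293.

MATHISEN, H. C. (1943). A method of testing the hypothesis that two samples are from the same population. *Ann. Math. Statist.* **14** 188–194.

NIEMIRO, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

PORTNOY, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40** 1714–1736.

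ROBINSON, J., RONCHETTI, E. and YOUNG, G. A. (2003). Saddlepoint approximations and tests based on multivariate $M$-estimates. *Ann. Statist.* **31** 1154–1169.

ROCKAFELLAR, R. T. (1970). *Convex Analysis*. Princeton Univ. Press.

SMIRNOV, N. V. (1952). Limit distributions for the terms of a variational series. *Amer. Math. Soc. Transl.* **67**.

STAIGER, D. and STOCK, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica* **65** 557–586.

TIAN, L. and ROYSET, J. O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

WILKS, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* **12** 91–96.
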